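\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Security Games with Information Leakage:\\ A Short Proof of the Approximation Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu, Jiang, Sinha, Rabinovich, Dughmi and Tambe studied zero-sum security games with $k$ unconstrained resources, in which the attacker may learn whether one target is protected. Their approximation theorem assumes that all targets are equally likely to leak and that payoffs are shifted to be non-negative. It states that sampling targets without replacement earns a $\frac{k-2}{k-1}-\frac1e$ fraction of the optimal utility, up to an additive loss depending on the costs. We give a short, elementary proof for all $k\ge3$, which is the whole range in which this factor is positive. The proof conditions on the order in which the targets other than the attacked one are drawn. It yields the larger factor $(1-\frac1k)(1-\frac1e)$ for every $k$, with the same additive loss, and it avoids a step of the original argument that fails in general.
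\end{abstract}

\section{Introduction}
In a Stackelberg security game, a defender commits to a random allocation of $k$ resources among $n$ targets, and an attacker then picks a target. If he sees nothing of the realized allocation, only the marginal coverage probabilities matter. If he sees the status of even one target, correlations matter as well. Xu et al.~\cite{Xu15} modeled this \emph{information leakage} and showed that the resulting defender oracle is NP-hard. They then analyzed a natural algorithm: solve the game without leakage, and use the optimal marginals as weights for sampling without replacement. Their main approximation result \cite[Theorem 2]{Xu15}, which concerns uniform leakage, is the subject of this paper.

Leakage has also been studied in general zero-sum games \cite{Alon} and in spatio-temporal security games \cite{Xu17}, but the only proof of this theorem that we know is the original one. It computes pairwise coverage probabilities for sampling \emph{with} replacement, estimates their ratios through a chain of inequalities, and transfers the estimates to sampling without replacement by a coupling. The transfer is delicate, and the comparison claimed there is in fact false for some weights (Appendix A). Correlations in weighted sampling without replacement are known to be subtle; for example, two inclusion events can be positively correlated \cite{Alexander}.

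Our proof computes no pairwise probability and uses no second sampling process. Suppose the attacker strikes $j$, and fix the order in which all the \emph{other} targets are drawn. Target $j$ still gets $k$ chances to be drawn, so it remains well covered. A leaked target among the first $k-1$ of that order is protected wherever $j$ falls. We therefore count only these leaks, and pay a factor $\frac{k-1}{k}$ for ignoring the last draw.

The model, the algorithm, the upper bound on the optimum and the passage from coverage to utility are all from \cite{Xu15}; we reprove what we use. The random order is the classical model of Luce and Plackett \cite{Luce,Plackett}. Lemma~\ref{lem:insert} rests on its well-known consistency under deletion of an item (see \cite[Section 2.2]{CDK}). Our contribution is the use of this conditioning to analyze leakage.

\section{Model of Information Leakage}
There are $n$ targets and $k$ resources, with $1\le k\le n$. A pure strategy is a set $s\subseteq[n]$ of at most $k$ protected targets, and a mixed strategy is a random such set. An attack on $j$ pays the defender a reward $r_j$ if $j\in s$ and a cost $c_j$ otherwise, where $r_j\ge c_j$ as usual. The game is zero-sum. Following \cite{Xu15}, we subtract $\min_i c_i$ from every payoff and measure all utilities in the shifted payoffs $\bar r_j\ge\bar c_j\ge0$. An attack on $j$ then pays
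\[
g_j=\bar c_j+(\bar r_j-\bar c_j)\,\one_{\{j\in s\}}\ \ge\ 0 .
\]

With probability $p_i$ the attacker learns whether $i\in s$, and with probability $p_0=1-\sum_{i=1}^n p_i$ he learns nothing. He then best responds, so the defender's utility is
\begin{equation}\label{eq:defu}
DefU=p_0u+\sum_{i=1}^n p_i(u_i+v_i),
\end{equation}
where
\[
u=\min_j\Ex[g_j],\qquad
u_i=\min_j\Ex\big[g_j\one_{\{i\in s\}}\big],\qquad
v_i=\min_j\Ex\big[g_j\one_{\{i\notin s\}}\big].
\]
Let $Opt$ be the maximum of \eqref{eq:defu} over all mixed strategies. This is the value of LP (2) in \cite{Xu15}.

The value of the game without leakage is
\begin{equation}\label{eq:lp}
U^*=\max\Big\{\min_j\big[\bar c_j+(\bar r_j-\bar c_j)x_j\big]\ :\ \vec x\in[0,1]^n,\ \sum_j x_j\le k\Big\}\ \ge\ 0 .
\end{equation}
The marginals of any mixed strategy are feasible in \eqref{eq:lp}, so every mixed strategy has $u\le U^*$.

\section{The Approximation Guarantee}
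Fix any optimal solution $\vec x$ of \eqref{eq:lp} with $\sum_jx_j=k$. One exists because raising a coordinate never lowers the objective. \emph{Independent sampling without replacement} draws $k$ targets one at a time, choosing among the remaining targets with probability proportional to their weights $x_j$. Since each $x_j\le1$, at least $k$ targets have positive weight. Let $U_{indepSample}$ be the utility \eqref{eq:defu} of this strategy.

\begin{theorem}\label{thm:main}
Suppose that $p_i=\frac{1-p_0}{n}$ for all $i\in[n]$. Then for every $\beta$ with $0\le\beta\le(1-\frac1k)(1-\frac1e)$,
\[
U_{indepSample}\ \ge\ \beta\left[Opt-(1-p_0)\frac{\sum_{i=1}^n\bar c_i}{n}\right].
\]
In particular, for $k\ge3$ this holds with $\beta=\frac{k-2}{k-1}-\frac1e$.
\end{theorem}

The last assertion is Theorem 2 of \cite{Xu15}. That statement leaves the range of $k$ implicit, but its factor is undefined for $k=1$ and negative for $k=2$. In the latter case the inequality is either trivial or can fail (Appendix B).

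\subsection*{Proof of Theorem~\ref{thm:main}}
Put $\alpha=1-\frac1e$. Continue drawing until every target of positive weight has appeared, and let $\sigma$ be the resulting order. The protected set $s$ consists of the first $k$ entries of $\sigma$. Let $\sigma_{-j}$ be $\sigma$ with $j$ deleted, if it appears.

\begin{lemma}\label{lem:insert}
For every target $j$, we have $\Pr(j\in s\mid\sigma_{-j})\ge\alpha x_j$.
\end{lemma}
\begin{proof}
We may assume $x_j>0$. Fix a value $(a_1,\dots,a_m)$ of $\sigma_{-j}$, and note that $m+1\ge k$. For $1\le\ell\le m+1$, let
\[
W_\ell=\sum_{h=\ell}^m x_{a_h},\qquad q_\ell=\frac{x_j}{x_j+W_\ell}\ \ge\ \frac{x_j}{k},
\]
so that $q_{m+1}=1$. The probability that $\sigma=(a_1,\dots,a_{t-1},j,a_t,\dots,a_m)$ is
\[
\prod_{\ell<t}\frac{x_{a_\ell}}{x_j+W_\ell}\cdot\frac{x_j}{x_j+W_t}\cdot\prod_{\ell=t}^m\frac{x_{a_\ell}}{W_\ell}
\;=\;\Big(\prod_{\ell=1}^m\frac{x_{a_\ell}}{W_\ell}\Big)\cdot q_t\prod_{\ell<t}(1-q_\ell).
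\]
The first factor on the right does not depend on $t$. Hence, given $\sigma_{-j}$, the position of $j$ is distributed as the first success in independent trials with success probabilities $q_1,\dots,q_{m+1}$. Therefore
\[
\Pr(j\notin s\mid\sigma_{-j})=\prod_{\ell=1}^k(1-q_\ell)\le\Big(1-\frac{x_j}{k}\Big)^k\le e^{-x_j}\le1-\alpha x_j,
\]
where the last step uses the convexity of $e^{-x}$ on $[0,1]$.
\end{proof}

We first bound $Opt$ from above. Consider any mixed strategy. We know that $u\le U^*$. Conditioning on $i\in s$ gives another mixed strategy, so $u_i\le\Pr(i\in s)\,U^*$; this is trivial if $\Pr(i\in s)=0$. Taking $j=i$ gives $v_i\le\bar c_i$. Since $\sum_i\Pr(i\in s)\le k$, we obtain
\begin{equation}\label{eq:upper}
Opt-(1-p_0)\frac{\sum_{i}\bar c_i}{n}\ \le\ \Big(p_0+(1-p_0)\frac kn\Big)U^* .
\end{equation}

We now turn to the algorithm. By Lemma~\ref{lem:insert} and $\bar r_j\ge\bar c_j\ge0$,
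\begin{equation}\label{eq:cond}
\Ex[g_j\mid\sigma_{-j}]\ \ge\ \bar c_j+\alpha(\bar r_j-\bar c_j)x_j\ \ge\ \alpha U^*\qquad\text{for every }j.
\end{equation}
Averaging gives $u\ge\alpha U^*$. Let $w_i$ be the probability that $i$ is among the first $k-1$ entries of $\sigma$, so that $\sum_iw_i=k-1$. We claim that $u_i\ge\alpha U^*w_i$.

For $j\ne i$, let $A$ be the event that $i$ is among the first $k-1$ entries of $\sigma_{-j}$. Deleting $j$ moves $i$ forward by zero or one place, so $\Pr(A)\ge w_i$, and $A$ implies $i\in s$. As $A$ is determined by $\sigma_{-j}$ and $g_j\ge0$, Inequality~\eqref{eq:cond} gives
\[
\Ex\big[g_j\one_{\{i\in s\}}\big]\ \ge\ \Ex[g_j\one_A]\ \ge\ \alpha U^*\,\Pr(A)\ \ge\ \alpha U^*w_i .
\]
For $j=i$, the left side equals $\bar r_i\Pr(i\in s)$, which is at least $U^*w_i$ because $\bar r_i\ge U^*$. This proves the claim. Since also $v_i\ge0$,
\begin{equation}\label{eq:lower}
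U_{indepSample}\ \ge\ \alpha\Big(p_0+(1-p_0)\frac{k-1}{n}\Big)U^*\ \ge\ \Big(1-\frac1k\Big)\alpha\Big(p_0+(1-p_0)\frac kn\Big)U^* .
\end{equation}

The right side of \eqref{eq:upper} is non-negative, so \eqref{eq:lower} and \eqref{eq:upper} give the theorem for every $0\le\beta\le(1-\frac1k)\alpha$. Finally, for $k\ge3$,
\[
0<\frac{k-2}{k-1}-\frac1e=\alpha-\frac1{k-1}<\alpha-\frac{\alpha}{k}=\Big(1-\frac1k\Big)\alpha .
\]
This proves the last assertion. \qed

\section{Conclusions and Discussions}
The guarantee for uniform leakage follows from one fact: a target keeps a $1-\frac1e$ fraction of its intended coverage even when the order of all other targets is known. The resulting factor is larger than the original one, for instance about $0.42$ against $0.13$ when $k=3$. Uniformity is used only to sum the probabilities $\Pr(i\in s)$ and $w_i$ over $i$. We do not use the pairwise bound in Lemma 5 of \cite{Xu15}, and we make no claim about whether it holds. It would be interesting to know whether a similar conditioning can analyze the max-entropy and uniform comb samplers of that paper.

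\section*{Appendix A: The Comparison with Sampling with Replacement}
Neither appendix is needed for Theorem~\ref{thm:main}. Let $y_{ij}$ and $z_{ij}$ be the probabilities that $i$ and $j$ both appear in $k$ draws without and with replacement, respectively. The proof of Lemma 5 in \cite{Xu15} relies on the claim $y_{ij}/y_{ii}\ge z_{ij}/z_{ii}$.

Take $k=3$ and $\vec x=(\epsilon,\epsilon,1,1,1-2\epsilon)$, and let $\epsilon\to0$. Without replacement, the remaining weight is asymptotically $3$, $2$ or $1$ after zero, one or two of the heavy targets have been drawn. Summing over the positions of the light targets gives
\[
y_{11}\sim\Big(\frac13+\frac12+1\Big)\epsilon=\frac{11}{6}\epsilon,\qquad
y_{12}\sim2\Big(\frac13\cdot\frac13+\frac13\cdot\frac12+\frac12\cdot\frac12\Big)\epsilon^2=\frac{19}{18}\epsilon^2 .
\]
With replacement, $z_{11}\sim\epsilon$ and $z_{12}\sim6(\epsilon/3)^2$. Thus $y_{12}/y_{11}\sim\frac{19}{33}\epsilon$, whereas $z_{12}/z_{11}\sim\frac{22}{33}\epsilon$. The claim fails for small $\epsilon$.

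\section*{Appendix B: The Case of Two Resources}
For $k=2$, Theorem~\ref{thm:main} holds with the positive factor $\frac12(1-\frac1e)$, while the factor in \cite{Xu15} equals $-\frac1e$. If the bracket in the theorem is non-negative, the inequality with factor $-\frac1e$ is trivial, because $U_{indepSample}\ge0$.

If the bracket is negative, that inequality can be false. Take $p_0=0$, twenty targets with $(\bar r_i,\bar c_i)=(1,0)$, and twenty with $(\bar r_i,\bar c_i)=(2,1)$. Attacking a uniformly random target of the first kind shows that $U_{indepSample}\le Opt\le\frac1{10}$. The bracket is then at most $\frac1{10}-\frac12=-\frac25$, so the inequality would require $U_{indepSample}\ge\frac{2}{5e}>\frac1{10}$.

\end{document}
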